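# Penalized splines in the partially linear model: short proofs from the normal equations

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G20, 62E20

**Keywords:** Partially linear model; Penalized splines; Convergence rates; Asymptotic normality; Robust standard errors

**Abstract.** Holland (2017) gave three theorems on tensor-product penalized splines when both the number of knots and the penalty change with the sample size. They concern mean-square rates for a regression function and its derivatives, and normal limits with consistent standard errors for the two components of the partially linear model. We give short proofs of all three under the original moment and rate conditions. As in the original, the data are i.i.d., the design density on a cube is bounded above and below, the knots are quasi-uniform, and the order of the penalty is limited by the smoothness of the regression function and of the splines. The proofs work directly with the normal equations. They need no Demmler–Reinsch expansion, no B-spline differencing matrices, and no theory of unpenalized regression splines.

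## 1. Introduction

The partially linear model

$$\mathrm E(y\mid x,z)=x^\top\theta+g(z)$$

combines a finite-dimensional effect $\theta$ with an unrestricted adjustment for covariates $z$. When $g$ is fitted by a penalized spline, the estimator may resemble either a regression spline or a smoothing spline, depending on the balance between knots and penalty. Holland [10] covered both regimes, with multivariate $z$, heteroskedastic errors and derivative estimation.

The argument in [10] compares the penalized fit with the unpenalized one. It rests on six lemmas, which include a diagonalization of the penalty, two-sided bounds for its eigenvalues, a band-matrix estimate, and an extension to derivatives of Huang's bias bound [11]. Consistency of the standard errors for $\theta$ uses a fifteen-term expansion and a theorem for unpenalized series estimators [6].

We do not make this comparison, and the proofs reduce to the following steps.

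1. **Rates (Theorem 1).** Testing the normal equations against the error gives the bias in both regimes from one inequality. A dimension count bounds the variance.
2. **Parametric component (Theorem 2).** Apart from the bias bound, we use only that the smoother is a symmetric contraction of rank $o(n)$. The standard errors are handled by one fourth-moment bound.
3. **Nonparametric component (Theorem 3).** Testing the normal equations against a truncation of the weight function shows that the weights are local. The usual argument for kernel estimators then applies.

Besides classical probability, we quote only three textbook facts, stated in Section A.1. None of them involves data or a penalty, and no lemma of [10] is assumed.

Section 2 describes the model and the estimator. Sections 3 and 4 state the theorems, and Appendix A proves them.

### 1.1. Related literature

The two regimes were identified for one covariate by Claeskens et al. [7]. Xiao [18] extended that theory to other penalties and to local and uniform risk. Lai and Wang [13] proved asymptotic normality for bivariate splines on triangulations. Demmler–Reinsch bases remain in use, as in Bach's recent work on thin plate splines [2].

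The closest approach to ours is the variational one of Huang and Su [12], who obtain rates for general concave likelihoods. They rely on eigenvalue asymptotics for the penalty. With $k$ knots and a light penalty, their univariate result requires $k^2/n\to0$. It also has a larger penalty term than Theorem 1(a), because it controls a stronger norm.

The individual devices used below are not new. The cell-by-cell comparison of empirical and population norms follows Huang [11]. Hilbert-space bounds for penalization bias appear in von Golitschek and Schumaker [17]. The dimension count is the piecewise-polynomial method of Birman and Solomyak [3]. The expansion of $\hat\theta$ follows Speckman [16] and Donald and Newey [8]. The truncation argument was used for interpolation by Matveev (see Hangelbroek et al. [9]) and for finite elements by Målqvist and Peterseim [14]. Our contribution is to show that these devices suffice for the whole range of tuning sequences in [10]. Our comparisons refer to the published article; we have not seen its supplement.

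### 1.2. Notation

For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, and let $uv$ be the entrywise product. In such expressions a function stands for its vector of values at $z_1,\dots,z_n$. The Euclidean norm is $\|\cdot\|$. With $\ell$ a multi-index, put

$$|u|_{j,A}^2=\sum_{|\ell|=j}\int_A(\partial^\ell u)^2,$$

and omit $A$ when it is the whole domain. Constants in $\lesssim$ and $\asymp$ may depend on fixed functions such as $g$. They do not depend on $n$, the sample, the spline, or the location in the domain.

## 2. Model, estimator, and preliminaries

The observations satisfy

$$y_i=x_i^\top\theta+g(z_i)+\varepsilon_i,\qquad \mathrm E(\varepsilon_i\mid x_i,z_i)=0,\qquad \sigma_i^2=\mathrm E(\varepsilon_i^2\mid x_i,z_i).$$

**Assumption 1.** (a) The $(y_i,x_i,z_i)$ are i.i.d., with $x_i\in\mathbb R^{d_x}$ and $z_i\in\mathcal Z=[0,1]^d$. (b) The density $f$ of $z_i$ is bounded above and away from zero. (c) $g\in C^{\alpha_g}(\mathcal Z)$ for an integer $\alpha_g\ge1$.

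Let $\mathcal S$ be the space of tensor-product splines of order $r$ with simple knots and $k=k_n\to\infty$ basis functions per coordinate. Its dimension is $K=k^d$.

**Assumption 2.** (a) All knot intervals have length $\asymp1/k$. (b) $K\ln k/n\to0$.

Let $r_g=\min(\alpha_g,r-2)$. The penalty has order $m$, where $1\le m\le r_g$ throughout, and bilinear form

$$J(u,v)=\sum_{|\ell|=m}\int_{\mathcal Z}\partial^\ell u\,\partial^\ell v.$$

For $v\in\mathbb R^n$, let $Rv$ be the spline minimizing $\sum_i\{v_i-s(z_i)\}^2+\lambda_nJ(s,s)$ over $s\in\mathcal S$, where $\lambda_n\ge0$. On fitted values, $R$ is the matrix $P(P^\top P+\lambda_nD)^-P^\top$. Here $P$ has rows $p_n(z_i)^\top$, $p_n$ is the B-spline basis, and $D$ is the matrix of $J$.

Let $X$ and $Z$ be the covariate matrices and put $T=I-R$. The estimators are

$$\hat\theta=(X^\top T^2X)^-X^\top T^2y,\qquad \hat g=R(y-X\hat\theta),$$

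and the residual vector is $\hat\varepsilon=T(y-X\hat\theta)$.

Three abbreviations are used throughout:

$$\tau=\lambda_n/n,\qquad \rho=\tau k^{2m},\qquad b_n=\min(\tau k^m,\tau^{1/2}).$$

They satisfy

$$b_n=\tau k^m<k^{-m}\ \text{ if }\rho<1,\qquad b_n=\tau^{1/2}\ge k^{-m}\ge k^{-r_g}\ \text{ if }\rho\ge1.\tag{1}$$

The derivatives to be estimated have $\max_j\ell_j\le r_g$. When $|\ell|>\alpha_g$, Assumption 1 does not provide the target $\partial^\ell g$. It is then understood to exist, as a square-integrable function in Theorem 1 and at the evaluation point in Theorem 3.

## 3. Convergence rates in the nonparametric model

In this section $\theta=0$ and $\hat g=Ry$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\mathrm E(y_i^2\mid z_i)$ bounded, $m\le r_g$ and $\max_j\ell_j\le r_g$.*

*(a) If $\rho<1$ for all large $n$, then*

$$\|\partial^\ell(\hat g-g)\|_n^2=O_p\Big\{k^{2|\ell|}\Big(\frac{k^d}{n}+\frac{\lambda_n^2k^{2m}}{n^2}+k^{-2r_g}\Big)\Big\}.$$

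*(b) If $\rho\ge1$ for all large $n$, and either $\rho$ is bounded or $d<4m$, then*

$$\|\partial^\ell(\hat g-g)\|_n^2=O_p\Big\{k^{2|\ell|}\Big(\frac{n^{(d-2m)/2m}}{\lambda_n^{d/2m}}+\frac{\lambda_n}{n}+k^{-2r_g}\Big)\Big\}.$$

The bounds increase with $|\ell|$, so they also hold for the maximum over lower-order derivatives, which is the form given in [10].

## 4. Inference in the partially linear model

Write $x_i=h(z_i)+\nu_i$, where $h(z)=\mathrm E(x_i\mid z_i=z)$.

**Assumption 3.** (a) $\mathrm E(\varepsilon_i^4\mid x_i,z_i)$ and $\mathrm E(\|\nu_i\|^4\mid z_i)$ are bounded. (b) $\sigma_i^2$ and the eigenvalues of $\mathrm E(\nu_i\nu_i^\top\mid z_i)$ are bounded away from zero. (c) The components $h_j$ of $h$ lie in $C^{\alpha_h}(\mathcal Z)$ for an integer $\alpha_h\ge0$.

### 4.1. Parametric component

Put $r_h=\min(\alpha_h,r-2)$, $\Gamma=\mathrm E(\nu_i\nu_i^\top)$, $\Omega=\mathrm E(\nu_i\nu_i^\top\varepsilon_i^2)$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. Define

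$$\Gamma_n=X^\top T^2X/n,\qquad \Omega_n=X^\top T^2\Sigma T^2X/n,\qquad V_n=\Gamma_n^-\Omega_n\Gamma_n^-.$$

Replacing $\sigma_i^2$ by $\hat\varepsilon_i^2$ gives $\hat\Omega_n$ and $\hat V_n$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $m\le r_g$ and $nk^{-2r_g-2r_h}\to0$. Suppose that either*

*(i) $\rho<1$ for all large $n$, and $\lambda_n^2k^{2m}/n\to0$; or*

*(ii) $\rho\ge1$ for all large $n$, and $\lambda_n\to0$.*

*Then*

$$V_n^{-1/2}\sqrt n(\hat\theta-\theta)=V_n^{-1/2}\Gamma^{-1}\frac1{\sqrt n}\sum_i\nu_i\varepsilon_i+o_p(1)\to_d\mathcal N(0,I).$$

*Moreover, $\Omega_n,\hat\Omega_n\to_p\Omega$ and $V_n,\hat V_n\to_p\Gamma^{-1}\Omega\Gamma^{-1}$.*

**Remark 1.** We have restored the factor $\Gamma^{-1}$, which is missing from the linear representation displayed in [10]. The condition $m\le r_g$ is stated in Theorems 1 and 3 of [10] and is implicit in Theorem 2 there, whose proof uses the bias bounds of Theorem 1. Section A.3 shows that it cannot simply be omitted.

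**Remark 2.** The formula for $\hat\theta$ in Section 2 is the one analyzed in [10]. Minimizing the penalized criterion jointly in $(\theta,s)$ gives instead $(X^\top TX)^-X^\top Ty$. Theorems 2 and 3 hold for that estimator too; see Section A.3.

### 4.2. Nonparametric component

For $z\in\mathcal Z$, define

$$W=\partial^\ell p_n(z)^\top(P^\top P+\lambda_nD)^-P^\top\Sigma P(P^\top P+\lambda_nD)^-\partial^\ell p_n(z).$$

Replacing $\sigma_i^2$ by $\hat\varepsilon_i^2$ gives $\hat W$.

**Theorem 3.** *Let Assumptions 1–3 hold, with $m\le r_g$ and $\max_j\ell_j\le r_g$. Suppose that one of the following holds:*

*(i) $\rho<1$ for all large $n$, $\lambda_n^2k^{2m-d}/n\to0$ and $nk^{-d-2r_g}\to0$;*

*(ii) $\rho\ge1$ for all large $n$, $\rho$ is bounded, and $\lambda_n/k^d\to0$;*

*(iii) $\rho\to\infty$, $d<4m$, and $\max(\lambda_n,1)\lambda_n^2k^{4m-d}/n^2\to0$.*

*Then, for each $z\in\mathcal Z$,*

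$$\frac{\partial^\ell\hat g(z)-\partial^\ell g(z)}{\sqrt W}\to_d\mathcal N(0,1),\qquad \frac{\hat W}{W}\to_p1.$$

*If also $k^{2|\ell|+d}/n\to0$, then $\hat W=W+o_p(1)$.*

**Remark 3.** In [10], $k^{2|\ell|+d}/n\to0$ is assumed throughout the theorem, and only the last form of consistency is stated. The ratio form allows $\hat W$ to replace $W$ in the normal limit.

## Appendix A

### A.1. Preliminary lemmas

Assumptions 1 and 2 are in force. A *cell* is a product of knot intervals in $\mathcal Z$. For a cell $Q$, let $Q^*$ be the box formed by the cells at most $r$ steps from $Q$ in every coordinate. These boxes have bounded overlap. We use three standard facts.

**(F1) Inverse inequality.** For $s\in\mathcal S$,

$$\sup_Q|\partial^\ell s|\lesssim k^{|\ell|}\sup_Q|s|\lesssim k^{|\ell|}K^{1/2}|s|_{0,Q}.$$

This is the equivalence of norms on polynomials of fixed degree, rescaled to $Q$.

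**(F2) Quasi-interpolation.** There is a linear map $\Pi:L^2(\mathcal Z)\to\mathcal S$ that fixes $\mathcal S$ and satisfies $|\Pi u|_{0,Q}\lesssim|u|_{0,Q^*}$ for every cell. See [15, Chapters 4 and 12] or [5, Section 2].

**(F3) Poincaré and interpolation inequalities.** On a box $A$ with sides $\asymp t$, every $u\in H^m(A)$ satisfies

$$\min_{\deg p<m}|u-p|_{0,A}\lesssim t^m|u|_{m,A},\qquad t^j|u|_{j,A}\lesssim|u|_{0,A}+t^m|u|_{m,A}\quad(j\le m).$$

The minimum is over polynomials. See [4, Lemma 4.3.8] and [1, Theorem 5.2].

**Lemma 1.** *On events determined by $Z$ whose probability tends to one,*

$$n^{-1}\sum_{z_i\in Q}s(z_i)^2\asymp|s|_{0,Q}^2\quad\text{for all cells $Q$ and all }s\in\mathcal S.$$

*Proof.* On each cell, choose a basis $\phi_1,\dots,\phi_{r^d}$ of $\mathcal S|_Q$ that is orthonormal for the weight $f$. By (F1), the variable $(\phi_j\phi_{j'}1_Q)(z_i)$ has absolute value and variance $\lesssim K$. By Bernstein's inequality, its sample mean deviates from its expectation by more than $1/(2r^d)$ with probability at most $2e^{-cn/K}$. There are $O(K)$ such means, and $Ke^{-cn/K}\to0$. If none deviates, every cell's empirical Gram matrix has eigenvalues in $[1/2,3/2]$. ∎

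From now on we work on these events, and discard the null event that some $z_i$ lies on a cell boundary. We write $\mathrm E_Z$ for expectation given $Z$. Bounds on conditional moments give $O_p$ bounds by Markov's inequality.

Taking $s=1$ shows that each cell contains a fraction $\asymp1/K$ of the sample. Lemma 1 and (F1) therefore give, for $s\in\mathcal S$,

$$\|s\|_n\asymp|s|_0,\qquad |s|_m\lesssim k^m\|s\|_n,\qquad \|\partial^\ell s\|_n+K^{-1/2}\|\partial^\ell s\|_\infty\lesssim k^{|\ell|}\|s\|_n.\tag{2}$$

In particular, a spline is determined by its sample values. The normal equations read

$$a(Rv,s)=\langle v,s\rangle_n\quad(s\in\mathcal S),\qquad\text{where } a(u,s)=\langle u,s\rangle_n+\tau J(u,s).\tag{3}$$

They give $\|Rv\|_n^2\le\langle v,Rv\rangle_n$. Hence the symmetric matrices $R$ and $T$ have eigenvalues in $[0,1]$. Also, $R$ has rank at most $K$.

**Lemma 2.** *Let $u\in C^q(\mathcal Z)$, $0\le q\le r-2$ and $\max_j\ell_j\le r-2$. Then $\|\partial^\ell\Pi u\|_\infty\lesssim1+k^{|\ell|-q}$. Wherever $\partial^\ell u$ exists,*

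$$|\partial^\ell(\Pi u-u)|\lesssim k^{|\ell|-q}(1+|\partial^\ell u|).$$

*Proof.* Let $p$ be the Taylor polynomial of $u$ of degree $q-1$ at a point of $Q$, with $p=0$ if $q=0$. Then $|u-p|\lesssim k^{-q}$ on $Q^*$, and $\Pi u-p=\Pi(u-p)$. So (F1) and (F2) give $|\partial^\ell(\Pi u-p)|\lesssim k^{|\ell|-q}$ on $Q$. If $|\ell|<q$, Taylor's theorem gives the same bound for $\partial^\ell(u-p)$. If $|\ell|\ge q$, then $\partial^\ell p=0$ and $k^{|\ell|-q}\ge1$. Both claims follow in either case. ∎

**Lemma 3.** *(a) If $u\in C^q(\mathcal Z)$ and $0\le q\le r-2$, then $\|Tu\|_n\lesssim k^{-q}+b_n(1+k^{m-q})$. In particular, $\|Tg\|_n\lesssim k^{-r_g}+b_n$.*

*(b) If $d<4m$ and $\tau>0$, then $\operatorname{tr}R^2\lesssim1+\tau^{-d/2m}$.*

*Proof.* (a) Put $s=\Pi u$ and $e=s-Rs$. By (3),

$$\|e\|_n^2+\tau|e|_m^2=\tau J(s,e)\le\tau|s|_m|e|_m.$$

The right side is at most $\tau|s|_m^2/4+\tau|e|_m^2$. By (2), it is also $\lesssim\tau k^m|s|_m\|e\|_n$. Thus $\|e\|_n\lesssim b_n|s|_m$. Now use $\|Tu\|_n\le\|u-s\|_n+\|e\|_n$ and Lemma 2.

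(b) Let $N(t)$ count the eigenvalues of $R$ that are at least $t>0$. The corresponding eigenvectors are splines, and by (3) every $s$ in their span satisfies $\tau|s|_m^2\le\|s\|_n^2/t$.

Divide $\mathcal Z$ into $L^d$ equal cubes. Require $s$ to be $L^2$-orthogonal on each cube to the polynomials of degree less than $m$. This imposes at most $(mL)^d$ linear conditions, under which (2) and (F3) give

$$\|s\|_n^2\le CL^{-2m}|s|_m^2\le CL^{-2m}(\tau t)^{-1}\|s\|_n^2.$$

For the least integer $L>(C/\tau t)^{1/2m}$, this forces $s=0$. Hence $N(t)\le(mL)^d\lesssim1+(\tau t)^{-d/2m}$. The claim follows from $\operatorname{tr}R^2=\int_0^12tN(t)\,dt$, since $d/2m<2$. ∎

Lemmas 1–3 suffice for Theorem 1. Theorem 2 needs one more. Below, $x=h+\nu$ denotes any single column of $X$, with its decomposition.

**Lemma 4.** *Let Assumption 3 hold and $b_n\to0$. Then $\|Th\|_n\to0$, $\|T^2x-\nu\|_n\to_p0$, $\Gamma_n\to_p\Gamma$, and*

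$$\Gamma_n(\hat\theta-\theta)=\frac1n\sum_i\nu_i\varepsilon_i+\big(\langle Th_j,Tg\rangle_n\big)_{j\le d_x}+o_p(n^{-1/2}).\tag{4}$$

*Proof.* Lemma 3(a) gives $\|Tp\|_n\to0$ for every polynomial $p$. Since $T$ is a contraction, Weierstrass' theorem gives $\|Th\|_n\to0$.

For $j=1,2$, the matrix $I-T^j$ is a contraction of rank at most $K$. Therefore

$$\mathrm E_Z\|T^jx-\nu\|_n^2\lesssim\|Th\|_n^2+K/n\to0.$$

The case $j=1$ and the law of large numbers give $\Gamma_n\to_p\Gamma$. When $\Gamma_n$ is invertible, the coordinate of $\Gamma_n(\hat\theta-\theta)$ belonging to $x$ is

$$\langle T^2x,g+\varepsilon\rangle_n=\langle\nu,\varepsilon\rangle_n+\langle Th,Tg\rangle_n+\langle T^2x-\nu,\varepsilon\rangle_n+\langle\nu,T^2g\rangle_n.\tag{5}$$

Given $(X,Z)$, the third term is centered with variance $\lesssim\|T^2x-\nu\|_n^2/n$. Given $Z$, the fourth is centered with variance $\lesssim\|Tg\|_n^2/n$. Both are $o_p(n^{-1/2})$. ∎

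The last lemma is used only for Theorem 3. Given $z$ and $\ell$, define the *weight function* $w\in\mathcal S$ by

$$a(w,s)=\partial^\ell s(z)\qquad(s\in\mathcal S).\tag{6}$$

By (3), $\partial^\ell(Rv)(z)=\langle w,v\rangle_n$. Put

$$\bar\rho=\max(1,\rho),\qquad \delta=\bar\rho^{1/2m}/k,\qquad \gamma=\bar\rho K^{-1/2}.$$

The length $\delta=\max(k^{-1},\tau^{1/2m})$ plays the role of a bandwidth.

**Lemma 5.** *Suppose that $\delta\to0$, and that either $\rho$ is bounded or $d<4m$. Then, uniformly in $z$,*

*(a) $k^{|\ell|}/\gamma\lesssim\|w\|_n\lesssim k^{|\ell|}K^{1/2}$;*

*(b) $n^{-1}\sum_i|w(z_i)|\,\|z_i-z\|^q\lesssim\gamma\delta^q\|w\|_n$ for each fixed $q\ge0$.*

*Proof.* By (2), $a(s,s)\lesssim\bar\rho\|s\|_n^2$ on $\mathcal S$.

(a) The upper bound follows from $\|w\|_n^2\le a(w,w)=\partial^\ell w(z)$ and (2). For the lower bound, take a cell $Q\ni z$ and put $p=(\cdot-z)^\ell\in\mathcal S$ and $s=\Pi(p1_{Q^*})$. By (F2), $s=p$ on $Q$ and $\|s\|_n\lesssim k^{-|\ell|}K^{-1/2}$. Hence

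$$\ell!=a(w,s)\lesssim\bar\rho\|w\|_n\|s\|_n\lesssim\gamma k^{-|\ell|}\|w\|_n.$$

(b) Group consecutive knot intervals in each coordinate to obtain a grid of *blocks* with sides $\asymp\delta$, each at least $r$ cells wide. Let $U_j$ be the union of the blocks at most $j$ steps, in every coordinate, from a fixed block containing $z$. Set $U_{-1}=\emptyset$. Let $\omega_j$ be the contribution to $a(w,w)$ of the sample points and the integral in $U_j^c$.

For a union of cells $A$, put $F(u;A)=|u|_{0,A}^2+\delta^{2m}|u|_{m,A}^2$. By Lemma 1 and (F1), the contribution of $A$ to $a(s,s)$ is $\asymp F(s;A)$ for $s\in\mathcal S$. Moreover, $F(\Pi u;Q)\lesssim F(u;Q^*)$. This follows from (F2) and, with the polynomial $p$ from (F3),

$$|\Pi u|_{m,Q}=|\Pi(u-p)|_{m,Q}\lesssim k^m|u-p|_{0,Q^*}\lesssim|u|_{m,Q^*}.$$

For $j\ge0$, take a smooth $\chi$ that equals one on $U_{j+1}$, vanishes outside $U_{j+2}$, and has $i$th derivatives $O(\delta^{-i})$ for $i\le m$. The spline $v=\Pi(\chi w)$ agrees with $w$ on $U_j$. By (6), $a(w,v-w)=0$, so $a(w,w)\le a(v,v)$. Cancelling the common contribution of $U_j$ gives

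$$\omega_j\lesssim F(v;U_j^c)\lesssim F(\chi w;U_{j-1}^c)\lesssim F(w;U_{j+2}\setminus U_{j-1})\lesssim\omega_{j-1}-\omega_{j+2}.$$

The third inequality uses Leibniz' rule and (F3) on each block. Since $\omega_{j+2}\le\omega_j$, we obtain $\omega_{j+2}\le\frac{C}{C+1}\omega_{j-1}$. Thus $\omega_j\lesssim e^{-2cj}\bar\rho\|w\|_n^2$ for some $c>0$.

On the shell $A_j=U_j\setminus U_{j-1}$, it follows that

$$\|w1_{A_j}\|_n\lesssim\min(1,\bar\rho^{1/2}e^{-cj})\|w\|_n\le\bar\rho^{1/4m}e^{-cj/2m}\|w\|_n.$$

This shell lies within distance $O\{(j+1)\delta\}$ of $z$ and contains a fraction $O\{(j+1)^d\delta^d\}$ of the sample. Applying Cauchy–Schwarz on each shell and summing bounds the left side of (b) by a multiple of

$$\bar\rho^{1/4m}\delta^{q+d/2}\|w\|_n=\bar\rho^{(d+1)/4m}K^{-1/2}\delta^q\|w\|_n.$$

Either $\bar\rho$ is bounded or $d+1\le4m$, so (b) follows. ∎

### A.2. Proofs of the theorems

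**Proof of Theorem 1.** At the sample points, $\hat g-g=R\varepsilon-Tg$. Lemma 3(a) gives

$$\mathrm E_Z\|\hat g-g\|_n^2\lesssim n^{-1}\operatorname{tr}R^2+b_n^2+k^{-2r_g}.$$

Apply (2) to $\hat g-\Pi g$ and Lemma 2 to $\Pi g-g$. This yields

$$\|\partial^\ell(\hat g-g)\|_n^2=O_p\big\{k^{2|\ell|}\big(n^{-1}\operatorname{tr}R^2+b_n^2+k^{-2r_g}\big)\big\}.$$

Part (a) follows from $\operatorname{tr}R^2\le K$. So does part (b) for bounded $\rho$, because $K=(\rho/\tau)^{d/2m}$. If $d<4m$, use Lemma 3(b) and $1/n\le\tau+\tau^{-d/2m}/n$. ∎

**Proof of Theorem 2.** Conditions (i) and (ii) both say that $\sqrt n\,b_n\to0$. By (1) and Lemma 3(a), $\|Th\|_n\lesssim k^{-r_h}+b_n$ when $\rho<1$, and $\|Tg\|_n\lesssim b_n$ when $\rho\ge1$. In both cases,

$$\|Th\|_n\|Tg\|_n\lesssim k^{-r_g-r_h}+b_n=o(n^{-1/2}).\tag{7}$$

Lemma 4 and the central limit theorem now give

$$\sqrt n(\hat\theta-\theta)=\Gamma^{-1}n^{-1/2}\sum_i\nu_i\varepsilon_i+o_p(1)\to_d\mathcal N(0,\Gamma^{-1}\Omega\Gamma^{-1}).$$

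It remains to show that $\Omega_n$ and $\hat\Omega_n$ converge to $\Omega$, which is positive definite by Assumption 3(b). Put $u=T^2x$. As $x$ ranges over the columns of $X$, these matrices are the Gram matrices, for $\langle\cdot,\cdot\rangle_n$, of the vectors $u\sigma$ and $u\hat\varepsilon$. The Gram matrices of the vectors $\nu\sigma$ and $\nu\varepsilon$ tend to $\Omega$ by the law of large numbers. Since $\|(u-\nu)\sigma\|_n\to_p0$, we need only prove $\|u\hat\varepsilon-\nu\varepsilon\|_n\to_p0$.

Put $\tilde\varepsilon=T(g+\varepsilon)$, so that

$$u-\nu=T^2h-(I-T^2)\nu,\qquad \tilde\varepsilon-\varepsilon=Tg-R\varepsilon.$$

Let $c_i$ be the larger of the Euclidean norms of the $i$th rows of $I-T^2$ and $R$. Then $c_i\le1$ and $\sum_ic_i^2\le2K$.

Independent centered variables $\xi_j$ with bounded fourth moments satisfy $\mathrm E(\sum_jt_j\xi_j)^4\lesssim\|t\|^4$. Hence, given $Z$, the $L^4$ norms of $u_i-\nu_i$ and $\tilde\varepsilon_i-\varepsilon_i$ are $\lesssim|(T^2h)_i|+c_i$ and $\lesssim|(Tg)_i|+c_i$, respectively. Apply Cauchy–Schwarz to each term of

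$$u\tilde\varepsilon-\nu\varepsilon=(u-\nu)\varepsilon+\nu(\tilde\varepsilon-\varepsilon)+(u-\nu)(\tilde\varepsilon-\varepsilon).$$

This gives

$$\mathrm E_Z\|u\tilde\varepsilon-\nu\varepsilon\|_n^2\lesssim\|Th\|_n^2+\|Tg\|_n^2+K/n+\|(T^2h)(Tg)\|_n^2.$$

The last term is at most $n\|Th\|_n^2\|Tg\|_n^2$, so the right side tends to zero by (7).

Finally, $\|\hat\varepsilon-\tilde\varepsilon\|_n=\|TX(\hat\theta-\theta)\|_n=O_p(n^{-1/2})$, while

$$\max_i|u_i|\le\max_i|\nu_i|+\sqrt n\,\|u-\nu\|_n=o_p(\sqrt n).$$

Thus $\|u(\hat\varepsilon-\tilde\varepsilon)\|_n\to_p0$. ∎

**Proof of Theorem 3.** Put $\eta=n^{-1/2}+k^{-r_g}+b_n$. By (1),

$$n\gamma^2\eta^2\asymp\begin{cases}(1+nk^{-2r_g}+\lambda_n^2k^{2m}/n)/K,&\rho<1,\\ \rho^2(1+\lambda_n)/K,&\rho\ge1.\end{cases}$$

Each of (i)–(iii) therefore implies

$$\gamma\eta=o(n^{-1/2}).\tag{8}$$

In particular $\eta^2=o(K/n)$, so $b_n\to0$ and $\delta\to0$. Lemmas 4 and 5 apply, and (4) gives $\hat\theta-\theta=O_p(\eta)$.

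With $w$ as in (6) and $\beta=\langle w,g\rangle_n-\partial^\ell g(z)$, we have

$$\partial^\ell\hat g(z)-\partial^\ell g(z)=\langle w,\varepsilon\rangle_n+\beta-\langle w,X(\hat\theta-\theta)\rangle_n.\tag{9}$$

Also $W=n^{-2}\sum_iw(z_i)^2\sigma_i^2\asymp\|w\|_n^2/n$.

First, we show that $|\beta|\lesssim\gamma\eta\|w\|_n$. For every $s\in\mathcal S$, (6) gives

$$\beta=\langle w,g-s\rangle_n-\tau J(w,s)+\partial^\ell(s-g)(z).$$

If $\rho\ge1$, let $s$ be the Taylor polynomial of $g$ at $z$ of degree $m-1$. The first term is $\lesssim\gamma b_n\|w\|_n$ by Lemma 5(b), since $\delta^m=b_n$. The second vanishes. The third vanishes if $|\ell|<m$. Otherwise it is $\lesssim k^{|\ell|-m}\lesssim\gamma b_n\|w\|_n$, by (1) and Lemma 5(a).

If $\rho<1$, let $s=\Pi g$. The first and third terms are $\lesssim\gamma k^{-r_g}\|w\|_n$ by Lemmas 2 and 5. On each cell, (F1) and Lemma 1 give

$$K^{-1}\sup_Qw^2\lesssim\sup_Q|w|\cdot n^{-1}\sum_{z_i\in Q}|w(z_i)|.$$

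The $m$th derivatives of $s$ are bounded by Lemma 2. So (F1) and Lemma 5(b) give

$$\tau|J(w,s)|\lesssim\tau k^mK^{-1}\sum_Q\sup_Q|w|\lesssim b_n\langle|w|,1\rangle_n\lesssim\gamma b_n\|w\|_n.$$

Second, for each column $x$ of $X$, Minkowski's inequality and Lemma 5(b) give

$$(\mathrm E_Z\langle w,x\rangle_n^2)^{1/2}\lesssim\langle|w|,1\rangle_n\lesssim\gamma\|w\|_n.$$

The last two terms of (9) are thus $O_p(\gamma\eta\|w\|_n)$, which is $o_p(\sqrt W)$ by (8).

Third, put $\pi_i=w(z_i)^2/(n\|w\|_n^2)$. These weights sum to one, and $\max_i\pi_i\lesssim K/n$ by (2). Given $(X,Z)$, the fourth-moment Lyapunov ratio of $\langle w,\varepsilon\rangle_n$ is $\lesssim\sum_i\pi_i^2\to0$. Hence $\langle w,\varepsilon\rangle_n/\sqrt W\to_d\mathcal N(0,1)$, conditionally and so unconditionally. This proves the normal limit.

Last, consider $\hat W$. For $\ell=0$, all the bounds above are uniform in $z$, and $\|w\|_n^2\lesssim K$. Put $M=1+\|\hat\theta-\theta\|/\eta=O_p(1)$. Applying (9) with $\ell=0$ at $z=z_i$ gives

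$$|\hat\varepsilon_i-\varepsilon_i|\le|\hat g(z_i)-g(z_i)|+\|x_i\|\,\|\hat\theta-\theta\|\le M\zeta_i,$$

where the variables $\zeta_i$ satisfy, uniformly in $i$,

$$\mathrm E_Z\zeta_i^2\lesssim K/n+\gamma^2\eta^2K+\eta^2\lesssim K/n.$$

The $\pi_i$ depend only on $Z$, so $\sum_i\pi_i(\hat\varepsilon_i-\varepsilon_i)^2\to_p0$. Also, $\sum_i\pi_i(\varepsilon_i^2-\sigma_i^2)$ is centered with conditional variance $\lesssim\sum_i\pi_i^2\to0$. Since $\sum_i\pi_i\sigma_i^2\asymp1$,

$$\frac{\hat W}{W}=\frac{\sum_i\pi_i\hat\varepsilon_i^2}{\sum_i\pi_i\sigma_i^2}\to_p1.$$

The final assertion follows because $W\lesssim k^{2|\ell|+d}/n$ by Lemma 5(a). ∎

### A.3. Details for Remarks 1 and 2

These arguments are not needed for the theorems.

*Remark 1.* Take $d=1$, $r=9$, $m=7$, $k\asymp n^{1/2}$ and $\lambda_n=1/\ln n$. Let $z_i$ be uniform, and let $\varepsilon_i,\nu_i$ be standard normal, all independent. Take $g(z)=h(z)=|z-1/2|^{3/2}$, so that $r_g=r_h=1$. Every hypothesis of Theorem 2(ii) holds except $m\le r_g$, which Lemmas 1 and 2 do not use.

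The spline $s=Rg$ satisfies $\tau|s|_7^2\le\|g\|_n^2\le1$, by comparison with the zero spline. On the interval of length $t$ centered at $1/2$, the $L^2$ distance from $g$ to the polynomials of degree less than 7 is a positive multiple of $t^2$. By (F3), (2) and Lemma 2,

$$t^2\lesssim|g-s|_0+t^7|s|_7\lesssim\|Tg\|_n+k^{-1}+t^7\tau^{-1/2}.$$

Taking $t$ to be a small multiple of $\tau^{1/10}$ gives $\|Tg\|_n\gtrsim\tau^{1/5}$. Thus $\sqrt n\langle Th,Tg\rangle_n\to\infty$. The other terms of (5) are $O_p(n^{-1/2})$ and $\Gamma_n=O_p(1)$, so $\sqrt n(\hat\theta-\theta)$ diverges.

*Remark 2.* Repeat the proof of Lemma 4 with $T$ in place of $T^2$. Since $\|Tx-\nu\|_n\to_p0$, we still have $X^\top TX/n\to_p\Gamma$. By the proof of Lemma 3(a), the bias term in (4) now satisfies

$$|\langle Th,g\rangle_n|=|\langle Th,g-\Pi g\rangle_n+\langle h,T\Pi g\rangle_n|\lesssim k^{-r_g}\|Th\|_n+b_n.$$

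This is $o(n^{-1/2})$ under the hypotheses of Theorem 2 and $O(\eta)$ under those of Theorem 3. The rest of both proofs is unchanged.
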